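# EX-ANTE ADMISSION UNDER HIDDEN PRIORITIES: THE COMPUTATIONAL PRICE OF LEARNING ONLY WHAT MATTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ex-ante admission, a controller admits a subset of $M$ devices in each of $T$ slots, and the active devices compete through stochastic gates and a hidden priority order. Relevance-aware learning aims to pay only for priority relations that can change the decision. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that polynomial-time controllers cannot meet this aim, and we find the exponents of the shortfall. Rewards are known and demands vary over time. We study *settled* instances, on which comparisons obtained at no cost already determine the optimal admission sets. A controller with unlimited computation has worst-case regret $\widetilde O(M^2T^{1/3})$ and expected regret at most 2 on every settled instance. In contrast, every polynomial-time controller with worst-case regret $\mathrm{poly}(M)T^\alpha$, $\alpha<1$, loses $M^{2-\varepsilon}$ on some settled instances with i.i.d. demands and all gates equal to $1/2$. On those instances this is essentially the cost of probing every pair. For $1/3<\alpha<1$, it also loses $T^{(1-\alpha)/2-\varepsilon}$ on some settled instances with small gates and scheduled demands. We give a polynomial-time controller that attains this exponent.

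## 1 INTRODUCTION

Anonymous (2026), called the source paper below, models a shared resource whose users must be admitted before their requests are known. Admitted requests pass stochastic gates, and the survivor with the highest hidden priority is served. When the priorities and rewards are known, a linear-time dynamic program finds the best admission set.

The source paper observes that much of the order may be irrelevant to this decision. Its Relevance-Aware Priority-UCB algorithm maintains a partial order and probes only while a certificate for the remaining loss is large. The certificate is a sum over unresolved pairs, and the resulting probe bound can have order $M^2$ terms. The accompanying lower bound involves only two devices. Since the certificate is conservative by design, one would expect a sharper one to close this gap. *Can an efficient controller pay only for the priority information that its decisions require?*

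We test this on the most favorable instances. When two devices should both be admitted regardless of their order, the controller compares them without any regret. On a settled instance, such comparisons determine the optimal decisions. Optimism over the linear extensions of the learned partial order then has constant regret, while remaining safe on every other instance.

The obstacle is that a controller must recognize that it can stop exploring. We hide an NP-hard ordering problem beneath a group of high-priority devices. Admitting that group is optimal, but it suppresses almost all feedback about the devices below. Rejecting it is necessary only if some linear extension makes the lower devices more valuable. A controller that cannot rule this out has to pay for the experiment. A geometric construction then packs $M^{2-\varepsilon}$ such tests into one system, so that no test helps with any other.

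The general idea of reading a hard decision off a learner's behavior is familiar (Kane et al., 2022). Computing instance-dependent lower bounds is also known to be hard in Markov decision processes (Boone & Maillard, 2025). Here the conclusion is a regret lower bound with a matching exponent, in a model where both planning and worst-case learning are tractable. Appendix A discusses earlier work.

We make three contributions, all for known rewards. *1)* We show that unlimited computation gives constant regret on settled instances, and that deciding whether the exact certificate vanishes is coNP-hard. *2)* Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we prove lower bounds of $M^{2-\varepsilon}$ and, for $\alpha>1/3$, $T^{(1-\alpha)/2-\varepsilon}$ on settled instances. They apply to every efficient controller with worst-case regret $\mathrm{poly}(M)T^\alpha$, $\alpha<1$, whether or not it uses certificates or pairwise probes. *3)* We match both exponents on the corresponding instance classes.

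## 2 SYSTEM MODEL AND PROBLEM FORMULATION

There are $M\ge2$ devices and $T\ge2$ slots. Device $i$ has a gate probability $\gamma_i\in(0,1)$ and a mean reward $\theta_i\in[0,1]$. In slot $t$, the controller sees a *context* $p_t\in[0,1]^M$ and admits a set $A_t$. Without loss of generality, $A_t$ lies in the support of $p_t$.

Device $i$ has a demand $D_{i,t}\sim\mathrm{Bernoulli}(p_{i,t})$ and passes its gate with probability $\gamma_i$, all independently. If both happen it is *active*, which has probability $a_{i,t}=p_{i,t}\gamma_i$. The highest active admitted device in a hidden order $\pi$ is served. The controller observes the demands of the admitted devices, the served device $I_t$ if there is one, and its Bernoulli reward. Gate outcomes are hidden.

Contexts are exogenous. They follow either a deterministic schedule or an i.i.d. law with finite support. Everything except $\pi$ is known to the controller. In particular, rewards are known, as in the source paper's lower bound. Our lower bounds therefore also apply to controllers that must learn them.

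**Regret Benchmark.** Write $i\succ j$ when $i$ is above $j$, and let

$$F_t(A;\pi)=\sum_{i\in A}\theta_ia_{i,t}\prod_{j\in A:\,j\succ i}(1-a_{j,t}),\qquad V_t(\pi)=\max_AF_t(A;\pi).$$

The regret is $R_T=\sum_t[V_t(\pi)-F_t(A_t;\pi)]$. The optimum is computed from the bottom of the order upward: a device is admitted when its reward exceeds the optimal value of the devices below it.

A controller is *efficient* if it runs in randomized time polynomial in $M$, $T$ and the length of its rational input. It is *$(\alpha,C)$-reliable* on a class of instances if $\mathbb E[R_T]\le M^CT^\alpha$ throughout the class.

**Settled Instances.** Put $\Lambda=\log(M^2T)$. For a pair $e=\{i,j\}$, let

$$h_e(t)=a_{i,t}a_{j,t}(\gamma_i+\gamma_j).$$

For gates bounded away from one, this is the source paper's information rate $J_{ij,t}$ up to constants.

A slot is *free for $e$* if the support of $p_t$ is $e$, and admitting both devices is the unique optimum under either order. The pair is *revealed* once the sum of $h_e$ over its earlier free slots reaches $48\Lambda$.

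**Definition 1.** A slot is *settled* if a single set is the unique optimum under every order that agrees with $\pi$ on the revealed pairs. Let $N_T$ be the number of other slots. An instance is *settled* if $\mathbb E[N_T]\le1$.

Free slots are always settled, and $N_T$ does not depend on the controller.

## 3 BENCHMARK POLICY UNDER UNLIMITED COMPUTATION

We first adapt the source paper's sequential comparator so that it works inside any admission set. Each ordered pair has a statistic $W_{ij}$, initially 1. Whenever both devices are admitted, it is multiplied by $1+Y_{ij}$, where

$$Y_{ij}=\tfrac14\big[\gamma_jD_{j,t}\mathbf 1\{I_t=i\}-\gamma_i(1-\gamma_j)D_{i,t}\mathbf 1\{I_t=j\}\big].$$

We permanently *declare* $i\succ j$ when $W_{ij}\ge M^2T$. A pair is *open* until one of its orientations is declared.

Let $u_{e,t}(A)$ be the probability that, when $A$ is admitted, one device of $e$ is served while the other is admitted and active.

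**Lemma 1** (Comparison inside an admission set)**.** *For any controller, the following hold together with probability at least $1-1/T$. Every declaration is correct. Each pair $e=\{i,j\}$ is declared by the time $(\gamma_i+\gamma_j)\sum_tu_{e,t}(A_t)$ reaches $48\Lambda$. Moreover,*

$$\sum_{t:\ e\text{ open at the start of }t}u_{e,t}(A_t)\le\frac{50\Lambda}{\gamma_i+\gamma_j}.\tag{1}$$

The benchmark, *Exact Optimism*, maximizes $F_t(A;\hat\pi)$ jointly over sets $A$ and orders $\hat\pi$ consistent with the declarations. It admits the maximizing set. If the declarations are ever cyclic, this controller and those in Section 6 act arbitrarily.

**Theorem 1** (Constant regret on settled instances)**.** *On every instance, Exact Optimism satisfies*

$$\mathbb E[R_T]\le1+\min\big\{7M^2\Lambda^{2/3}T^{1/3},\ \mathbb E[N_T]\big\}.$$

*If all gates equal $1/2$, the first term of the minimum can be replaced by $25M^2\Lambda$.*

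Reliability is thus statistically compatible with regret at most 2 on every settled instance. The proofs are in Appendix B.

## 4 HARDNESS OF DECISION RELEVANCE

In *minimum latency vertex cover*, the input is a graph with $n$ vertices and edge set $E$, together with an integer $B$. The question is whether some bijection $\varphi$ from the vertices to $[n]$ satisfies

$$\sum_{ij\in E}\max\{\varphi(i),\varphi(j)\}\le B.$$

This problem is NP-hard (Farhadi et al., 2021). Put $m=n+|E|$. We may assume that $0\le B<n|E|$ and that $m$ exceeds any fixed constant.

**The Gadget.** Create a device of reward $1/2$ for each vertex and a device of reward $1$ for each edge. These $m$ *graph devices* have demand $p=m^{-3}$ and gate $g\le1/2$. Write $a=pg$ and $\Delta=a^2/8$.

Let $Q$ be the partial order placing each edge device below its two endpoints. Fix a linear extension $\sigma_0$ of $Q$ that lists all vertex devices first. Above all graph devices, place $m$ *blockers* with demand $1$, gate $1/2$ and a common reward $\omega$.

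**Lemma 2** (Gadget)**.** *A reward $\omega\in(a,1/2)$ with the following properties can be computed in polynomial time.*

1. *If the graph devices are ordered by $\sigma_0$, any set containing $b$ blockers has regret at least $(2^{-b}-2^{-m})\Delta$.*
2. *For a no-instance, admitting everything is the unique optimum under every linear extension of $Q$.*
3. *For a yes-instance, $Q$ has a linear extension $\sigma^\star$ under which any set containing a blocker has regret at least $\Delta/2$.*

For a fixed context and a partial order $\mathcal P$ with linear extensions $\mathcal L(\mathcal P)$, the best possible certificate is

$$B^\star(\mathcal P)=\min_A\max_{\pi\in\mathcal L(\mathcal P)}\big[V(\pi)-F(A;\pi)\big].$$

The source paper's Theorem 4 gives $B^\star\le2B^{\mathrm{ord}}$ for its certificate $B^{\mathrm{ord}}$. No efficiently computable certificate has a converse bound.

**Theorem 2** (Hardness of the exact certificate)**.** *Deciding whether $B^\star(\mathcal P)=0$ is coNP-hard, even when all gates equal $1/2$. Hence, unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time algorithm approximates $B^\star$ within any finite factor.*

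Appendix C proves both statements.

## 5 REGRET LOWER BOUNDS FOR EFFICIENT CONTROLLERS

Theorem 2 alone does not bound regret, since a controller need not compute a certificate. Our main result does. Let $\mathcal C_\varepsilon$ be the class of instances with i.i.d. contexts, all gates equal to $1/2$, and all nonzero demand probabilities at least $M^{-\varepsilon}$.

**Theorem 3** (Price of efficiency)**.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $C>0$ and $\varepsilon\in(0,1)$.*

*(a) Let $0<\alpha<1$. Suppose an efficient controller is $(\alpha,C)$-reliable on $\mathcal C_\varepsilon$. Then $\mathcal C_\varepsilon$ contains settled instances, with arbitrarily large $M$ and $T=\mathrm{poly}(M)$, on which*

$$\mathbb E[R_T]\ge M^{2-\varepsilon}.$$

*(b) Let $1/3<\alpha<1$. Suppose an efficient controller is $(\alpha,C)$-reliable on instances with deterministic schedules. Then there are such instances, with $N_T=0$, arbitrarily large $M$ and $M\le T^\varepsilon$, on which*

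$$\mathbb E[R_T]\ge T^{(1-\alpha)/2-\varepsilon}.$$

On all these instances, admitting every device with positive demand is optimal in every slot. Some complexity assumption is necessary, because Exact Optimism is efficient if $\mathsf P=\mathsf{NP}$.

**Origin of the Exponents.** Free slots reveal $Q$, but they do not distinguish $\sigma_0$ from $\sigma^\star$. Up to powers of $m$, rejecting the blockers costs $g^2$ per slot and yields information $g^3$. One test therefore costs $1/g$. Reliability forces the test when $Tg^2$ exceeds $T^\alpha$, which gives part (b).

For part (a), we place copies of the gadget on lines in a grid. Each device belongs to many copies, so transitivity could let one experiment settle many of them. We prevent this by choosing line directions on a sphere, following Behrend (1946). Any one line can then be reordered without changing the order on any other. Appendix D gives the full proof.

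## 6 MATCHING EFFICIENT POLICIES

*Pair Probing* admits only an open pair whenever the support of $p_t$ contains one. Otherwise it runs the dynamic program under an order consistent with the declarations. This is essentially the source paper's Algorithm 2 with zero tolerance.

*Single-Pair Optimism* has a rational tolerance $\tau\in(0,1]$. It chooses any order $\hat\pi$ consistent with the declarations, and defines $\hat u_{e,t}$ like $u_{e,t}$ but under $\hat\pi$. It then computes

$$O_t=\max_{e\text{ open}}\ \max_{A\supseteq e}\big[F_t(A;\hat\pi)+M^2\hat u_{e,t}(A)\big],\tag{2}$$

where sets lie in the support of $p_t$ and an empty maximum is $-\infty$. If $O_t>V_t(\hat\pi)+\tau$, it *probes* by admitting a maximizer of (2). Otherwise it admits an optimal set for $\hat\pi$.

This controller is efficient. For $e=\{i,j\}$ with $i$ above $j$ in $\hat\pi$, the inner maximum is the usual dynamic program with both devices forced in and $\theta_i$ raised by $M^2a_{j,t}$.

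**Theorem 4** (Matching upper bounds)**.** *(a) On $\mathcal C_\varepsilon$, Pair Probing has $\mathbb E[R_T]\le1+100M^{2+2\varepsilon}\Lambda$.*

*(b) On every instance, Single-Pair Optimism has*

$$\mathbb E[R_T]\le1+\frac{50M^6\Lambda}{\sqrt\tau}+\min\big\{T\tau+7M^2\Lambda^{2/3}T^{1/3},\ \mathbb E[N_T]\big\}.$$

For $1/3<\alpha<1$, take $\tau$ within a factor of two of $T^{\alpha-1}$. Single-Pair Optimism is then $(\alpha,C)$-reliable for some $C=C(\alpha)$. Table 1 compares the bounds.

Table 1: Largest expected regret on settled instances for controllers with worst-case regret $\mathrm{poly}(M)T^\alpha$. The lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

| Regime | Unlimited computation | Efficient, lower bound | Efficient, upper bound |
|---|---|---|---|
| $\mathcal C_\varepsilon$, $0<\alpha<1$ | $\le2$ | $M^{2-\varepsilon}$ | $O(M^{2+2\varepsilon}\Lambda)$ |
| Arbitrary gates, $1/3<\alpha<1$ | $\le2$ | $T^{(1-\alpha)/2-\varepsilon}$ | $O(M^6\Lambda T^{(1-\alpha)/2})$ |

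## 7 CONCLUSION

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the gap between the priority information that a decision needs and the information that an efficient controller buys cannot be closed. With constant gates, no efficient reliable controller beats the exponent of probing all pairs, even on settled instances. With small gates, a $\sqrt T$ guarantee costs $T^{1/4-\varepsilon}$ on instances that require no exploration.

The hard instances need time-varying demands and horizons that are large polynomials in $M$. We do not resolve the case of a single fixed context, and we have not optimized the factor $M^6$.

## REFERENCES

S. Agrawal, J. Sethuraman, and X. Zhang. On optimal ordering in the optimal stopping problem. *EC*, 2020.

Anonymous. Ex-ante admission with stochastic priority competition: Learning what matters. Submission to ICLR 2027, 2026.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

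S. Boodaghians, F. Fusco, P. Lazos, and S. Leonardi. Pandora's box problem with order constraints. *EC*, 2020.

V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.

M. Farhadi, S. Gupta, S. Sun, P. Tetali, and M. C. Wigal. Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914, 2021.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

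E. L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2, 1978.

P. Manzini and M. Mariotti. Stochastic choice and consideration sets. *Econometrica*, 82, 2014.

G. Shafer. Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184, 2021.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466, 2023.

## A RELATED WORK

**Priority competition and ordering.** The service rule is the random consideration set model of Manzini & Mariotti (2014). The source paper introduced the learning problem, the partial-order certificate and the two-device lower bound. Optimizing an inspection order is NP-hard in optimal stopping (Agrawal et al., 2020) and in Pandora's problem with precedence constraints (Boodaghians et al., 2020). In our setting nature fixes the order, and the hard task is to reason about the orders that remain possible.

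**Instance optimality and computation.** Graves & Lai (1997) characterize asymptotically optimal instance-dependent regret, and Wagenmaker & Foster (2023) develop a finite-time theory. Boone & Maillard (2025) show that the corresponding optimization problem is hard for communicating Markov decision processes. Kane et al. (2022), Brukhim et al. (2025) and Kosoy & Pathak (2026) give computational barriers to learning in other models.

**Positioning of this work.** Theorem 3 separates controllers that all have good worst-case guarantees, and Theorem 4 shows that its exponents are exact. Several ingredients are borrowed. Vertex and edge jobs are a classical scheduling construction (Lawler, 1978). Directions in convex position come from Behrend (1946), and Hesse (2003) used them to build layered graphs with unique paths. Lemma 1 is a betting test (Shafer, 2021), and the change of measure follows the pattern of the source paper's Theorem 10.

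## B PROOFS FOR THE UPPER BOUNDS

We drop the slot index when it is clear.

### B.1 Proof of Lemma 1

Fix $e=\{i,j\}$ with $i\succ j$. Condition on the past, the context and an admitted set $A\supseteq e$. In other slots there is no update and $u_e=0$.

Let $\rho$ be the probability that no admitted device above $i$ is active. Let $\rho'\le\rho$ be the probability that no admitted device above $j$, other than $i$, is active. Then $u_e(A)=\rho a_ia_j$, and

$$\Pr(I=i,\,D_j=1)=\rho a_ip_j,\qquad\Pr(I=j,\,D_i=1)=\rho'p_i(1-\gamma_i)a_j.$$

With $\chi=(\gamma_i+\gamma_j)u_e(A)$, these formulas give

$$\begin{aligned}
\mathbb E[Y_{ji}]&=\tfrac14(1-\gamma_i)a_ia_j(\rho'-\rho)\le0,\\
\mathbb E[Y_{ij}]&=\tfrac14a_ia_j\big[\rho-\rho'(1-\gamma_i)(1-\gamma_j)\big]\ge\chi/8,\\
\mathbb E[Y_{ij}^2]&\le\chi/16.
\end{aligned}$$

The second line uses $\gamma_i\gamma_j\le(\gamma_i+\gamma_j)/2$. Since $(1+y)^{-1}\le1-y+\frac43y^2$ for $y\ge-\frac14$,

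$$\mathbb E[(1+Y_{ij})^{-1}]\le1-\chi/24\le e^{-\chi/24}.$$

Thus $W_{ji}$ and $W_{ij}^{-1}\exp(\sum_t\chi_t/24)$ are nonnegative supermartingales starting at 1. By Ville's inequality and a union bound over pairs, all these processes stay below $e^\Lambda$ with probability at least $1-M^2e^{-\Lambda}=1-1/T$.

On this event no false declaration occurs, and $\sum_t\chi_t\ge48\Lambda$ implies $W_{ij}>e^\Lambda$. Each $\chi_t$ is at most 2, so the sum over slots that start with $e$ open is at most $48\Lambda+2\le50\Lambda$. This proves (1). □

In the rest of this appendix we work on the event of Lemma 1. Its complement adds at most 1 to the expected regret.

### B.2 Sensitivity to Open Pairs

Let $U(A)=\sum_{e\text{ open}}u_e(A)$ and $\hat U(A)=\sum_{e\text{ open}}\hat u_e(A)$. For any $\hat\pi$ consistent with the declarations and any open $e$,

$$|F(A;\pi)-F(A;\hat\pi)|\le\min\{U(A),\hat U(A)\},\qquad\hat u_e(A)\le U(A).\tag{3}$$

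To see this, use the same activations under both orders. Let $\mathcal B$ be the event that the device served under $\pi$ forms an open pair with another active admitted device. Then $\Pr(\mathcal B)\le U(A)$.

If the two orders serve different devices, they rank those devices oppositely. That pair must be open, so $\mathcal B$ occurs. This bounds the difference in value by $U(A)$, and symmetry gives $\hat U(A)$. On the event counted by $\hat u_e(A)$, either the served devices differ or $e$ itself witnesses $\mathcal B$. This proves (3).

Next, $u_e(A)\le\gamma_i\gamma_j\le(\gamma_i+\gamma_j)^2$. Combining this with (1) and $\min\{x,y\}\le x^{2/3}y^{1/3}$ gives

$$\sum_tU_t(A_t)\le\sum_{i<j}\min\Big\{\frac{50\Lambda}{\gamma_i+\gamma_j},\,T(\gamma_i+\gamma_j)^2\Big\}\le7M^2\Lambda^{2/3}T^{1/3}.\tag{4}$$

Both optimistic controllers admit $e$ in every slot that is free for $e$. In such a slot, $(\gamma_i+\gamma_j)u_e=h_e$. By Lemma 1, every revealed pair has therefore been declared. Consequently, *in a settled slot, a set that is optimal for any order consistent with the declarations has zero regret.*

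### B.3 Proof of Theorem 1

The true order is feasible in the optimistic maximization. By (3), the regret of a slot is at most $F(A_t;\hat\pi)-F(A_t;\pi)\le U_t(A_t)$. Summing with (4) gives the first bound. If all gates equal $1/2$, summing (1) instead gives $25M^2\Lambda$. Finally, $A_t$ is optimal for $\hat\pi$, so only unsettled slots contribute regret, at most 1 each. □

### B.4 Proof of Theorem 4

For (a), probing $e$ gives $u_e\ge M^{-2\varepsilon}/4$. By (1), each pair is probed at most $200M^{2\varepsilon}\Lambda$ times. In every other slot the order on the support is known, so there is no regret.

For (b), let $A^\star$ be optimal under $\pi$. Apply (3), and bound $\hat U(A^\star)$ by $M^2$ times its largest term. This gives

$$V(\pi)\le F(A^\star;\hat\pi)+\hat U(A^\star)\le\max\{V(\hat\pi),O_t\}.$$

A slot without a probe therefore has regret at most $\tau+U(A_t)$. If it is settled, its regret is zero. By (4), these slots contribute at most the minimum in the theorem.

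Now consider a probe, with maximizer $(e,A_t)$ in (2). By (3), its regret is at most

$$O_t-F(A_t;\pi)\le U(A_t)+M^2\hat u_e(A_t)\le2M^2U(A_t).$$

The probing condition also gives $M^2\hat u_e(A_t)>\tau$, so $U(A_t)>\tau/M^2$. Pairs with $\gamma_i\gamma_j\le\tau/M^4$ contribute at most $\tau/(2M^2)$ to $U(A_t)$, which is less than half of it. Every other pair has $\gamma_i+\gamma_j\ge2\sqrt\tau/M^2$. Applying (1) to those pairs bounds the total regret of probes by

$$4M^2\cdot\frac{M^2}{2}\cdot\frac{25M^2\Lambda}{\sqrt\tau}=\frac{50M^6\Lambda}{\sqrt\tau}.\qquad\square$$

## C PROOFS FOR THE HARDNESS OF DECISION RELEVANCE

### C.1 Proof of Lemma 2

For an order $\sigma$ of the graph devices, let $\Phi(\sigma)$ be the value of admitting all of them and no blocker. Every continuation value among these devices is at most $ma<1/2$. Hence admitting all of them is the unique optimum for this subsystem, whatever $\sigma$ is.

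Let $s(\sigma)\le m^2/4$ count the pairs in which an edge device is above a vertex device. Given the order $\varphi$ of the vertices, a linear extension of $Q$ can place edge $ij$ above at most $n-\max\{\varphi(i),\varphi(j)\}$ vertices. These bounds are attained together by placing each edge right after its lower endpoint. So, with $k=n|E|-B\ge1$, the answer is yes exactly when some linear extension has $s(\sigma)\ge k$.

The reward sequence of $\sigma$ arises from that of $\sigma_0$ by $s(\sigma)$ adjacent swaps, each moving an edge above a vertex. A swap at positions $q$ and $q+1$ adds $(1-a)^{q-1}a^2/2$ to the value. Since $(1-a)^{q-1}\ge1-ma$ and $s(\sigma)ma\le1/4$,

$$\big(s(\sigma)-\tfrac14\big)\frac{a^2}{2}\le\Phi(\sigma)-\Phi(\sigma_0)\le s(\sigma)\frac{a^2}{2}.$$

Set $\omega=\Phi(\sigma_0)+(k-\frac12)a^2/2$. For $m\ge4$,

$$a<\tfrac m2a(1-ma)\le\omega\le ma+m^2a^2<\tfrac12.$$

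We always have $\Phi(\sigma_0)\le\omega-\Delta$. For a no-instance, $\Phi(\sigma)\le\omega-\Delta$ for every linear extension. For a yes-instance, some linear extension has $\Phi(\sigma^\star)\ge\omega+\Delta$.

A set with $b$ blockers has value at most

$$(1-2^{-b})\,\omega+2^{-b}\Phi(\sigma),\tag{5}$$

with equality exactly when it contains all graph devices. Comparing with $b=m$ under $\sigma_0$ proves property 1. When $\Phi(\sigma)<\omega$, expression (5) is strictly increasing in $b$, which proves property 2. Under $\sigma^\star$ and for $b\ge1$, it is at most $\Phi(\sigma^\star)-\Delta/2$, which proves property 3. □

### C.2 Proof of Theorem 2

Take $g=1/2$, and let $\mathcal P$ consist of $Q$ with all blockers above it. For a no-instance, $B^\star=0$ by property 2. For a yes-instance, a set with a blocker loses at least $\Delta/2$ under $\sigma^\star$. A set with no blocker loses at least $(1-2^{-m})\Delta$ under $\sigma_0$. Hence $B^\star\ge\Delta/2$. □

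## D PROOF OF THE REGRET LOWER BOUNDS

### D.1 Packing the Gadget

Fix positive integers $d$ and $r$. Vectors in $[r]^d$ have at most $dr^2$ distinct squared lengths. Choose a largest set $\mathcal V\subseteq[r]^d$ of vectors of equal length, so that $|\mathcal V|\ge r^{d-2}/d$.

Number the graph devices $1,\dots,m$ in the order $\sigma_0$. The system has $m$ blockers and one *grid device* for each

$$(c,y)\in[m]\times[(m+1)r]^d.$$

Device $(c,y)$ has gate $g$ and the reward of graph device $c$. For $x\in[r]^d$ and $v\in\mathcal V$, the *line*

$$\ell=\{(c,x+cv):c\in[m]\}$$

is a copy of the graph devices. The numbers of devices and lines are

$$M=m(m+1)^dr^d+m,\qquad K=r^d|\mathcal V|\ge r^{2d-2}/d.$$

We use two kinds of context. Unlisted devices have demand zero.

- The *test context* of a line gives demand $1$ to all blockers and demand $p$ to the devices on that line.
- A *pair context* has support of size two. There is one for each relation of $Q$ on each line, and one for each blocker together with each grid device. Blockers have demand $1$, and grid devices have demand $p$.

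Let $H\le M^2$ be the number of pair contexts. In each of them, either device's reward exceeds the expected reward of admitting the other alone, because $a<\omega<1/2$. So every pair context is free. It also has $h_e\ge p^2g^3$. Provided $\Lambda\le m$, its pair is revealed after

$$n_0=48m/(p^2g^3)$$

occurrences. Our choices of $g$ make $n_0$ an integer.

The *base order* $\pi_0$ lists the blockers first and then the grid devices by increasing $c$. It induces $\sigma_0$ on every line.

Suppose the input is a no-instance, the true order is $\pi_0$, and all $H$ pairs are revealed. Every order that agrees with $\pi_0$ on these pairs places the blockers on top and extends $Q$ on every line. By property 2 of Lemma 2, *all later slots are settled.*

**Lemma 3** (Reordering one line)**.** *For a yes-instance and each line $\ell$, there is an order $\pi_\ell$ that places the blockers first and induces $\sigma^\star$ on $\ell$. It agrees with $\pi_0$ on the support of every context except the test context of $\ell$.*

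*Proof.* Let $\ell$ have parameters $(x,v)$, and define

$$f(c,y)=\langle y-x-cv,\,v\rangle.$$

List the blockers as in $\pi_0$, and then the grid devices by decreasing $f$. Among devices with equal $f$, put those of $\ell$ first, in the order $\sigma^\star$, and the rest by increasing $c$. Since $f$ vanishes on $\ell$, this induces $\sigma^\star$ there.

On another line with parameters $(x',v')$,

$$f(c,x'+cv')=\langle x'-x,v\rangle+c\big(\langle v',v\rangle-\|v\|^2\big).$$

If $v'\ne v$, equality of the lengths makes this strictly decreasing in $c$. If $v'=v$, it is constant and the line is disjoint from $\ell$. In both cases the line is ordered by increasing $c$, as in $\pi_0$. Pair contexts on $\ell$ keep their order because $\sigma^\star$ extends $Q$. □

### D.2 Information in a Test Slot

Put $J=2m^3p^2g^3\le1$. Consider the test context of $\ell$, with $b$ blockers admitted. We claim that the KL divergence from the observation law under $\pi_0$ to that under $\pi_\ell$ is at most

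$$2^{-b}J.\tag{6}$$

The demands and the outcome among the blockers have the same law under both orders. Given the served device, so does the reward. With probability $2^{-b}$, independently of the grid demands, no blocker is served. Condition on this event and on the demands, and suppose that $q\le m$ admitted grid devices have demand.

The $i$th highest of these is served with probability $g(1-g)^{i-1}$, and the probability of no service does not depend on the order. For each of the $q$ devices, the two service probabilities differ by at most $(q-1)g^2$. Their logarithms differ by at most $2(q-1)g$, because $g\le1/2$.

The divergence between the conditional laws $P$ and $P'$ is at most its symmetrization, so it is at most

$$\sum_o\big(P(o)-P'(o)\big)\log\frac{P(o)}{P'(o)}\le2q(q-1)^2g^3\le2mg^3\,q(q-1).$$

Averaging with $\mathbb E[q(q-1)]\le m^2p^2$ proves (6).

### D.3 Forced Exploration

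**Lemma 4.** *Consider a yes-instance and a possibly random sequence of $T\le2^{m-2}$ of the contexts above, whose law does not depend on the order. Let $L\ge4/J$, and suppose each test context occurs at least $L$ times with probability at least $7/8$. If a controller has expected regret at most $L\Delta/32$ under every $\pi_\ell$, then under $\pi_0$,*

$$\mathbb E[R_T]\ge R_0:=\frac{K\Delta}{4J}=\frac{K}{64m^3g}.$$

*Proof.* Let $b_t$ be the number of admitted blockers. Let $X_\ell$ be the sum of $2^{-b_t}$ over the test slots of $\ell$. Let $\mathcal E_\ell$ be the event that $b_t=0$ in at least $L/2$ of these slots.

Under $\pi_\ell$, if there are at least $L$ such slots and $\mathcal E_\ell$ fails, then property 3 of Lemma 2 gives regret at least $L\Delta/4$. By Markov's inequality this has probability at most $1/8$. Hence $\Pr_{\pi_\ell}(\mathcal E_\ell)\ge3/4$.

If $\Pr_{\pi_0}(\mathcal E_\ell)\ge1/4$, then $\mathbb E_{\pi_0}[X_\ell]\ge L/8\ge1/(2J)$. Otherwise the two laws of the history have total variation distance at least $1/2$. Pinsker's inequality, the chain rule, Lemma 3 and (6) then give

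$$\tfrac12\le\mathrm{KL}\big(\mathbb P_{\pi_0}\,\|\,\mathbb P_{\pi_\ell}\big)\le J\,\mathbb E_{\pi_0}[X_\ell].$$

In both cases $\mathbb E_{\pi_0}[X_\ell]\ge1/(2J)$. Summing property 1 of Lemma 2 over all test slots yields

$$\mathbb E_{\pi_0}[R_T]\ge\Delta\Big(\frac K{2J}-T2^{-m}\Big)\ge\frac{K\Delta}{4J}.\qquad\square$$

### D.4 Choice of Parameters

In both constructions, $L=m^\lambda$ for a constant integer $\lambda$, and $M$ and $T$ are polynomial in $m$. Thus $\Lambda\le m$ and $T\le2^{m-2}$ for large $m$.

**Constant gates.** Take $g=1/2$ and $r=m^d$. For fixed $d$,

$$M=\Theta(m^{d^2+d+1}),\qquad R_0=\Omega(m^{2d^2-2d-3}).$$

Choose $d$ so large that $R_0/2\ge M^{2-\varepsilon}$ and $p\ge M^{-\varepsilon}$ for all large $m$.

Put $\eta=1/(2H^2n_0)$. In each slot independently, draw a uniform test context with probability $\eta$ and a uniform pair context otherwise. Set $T=4KL/\eta$. Under every order, the instance lies in $\mathcal C_\varepsilon$.

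The number of occurrences of a given test context is binomial with mean $4L$. By Chebyshev's inequality, it is below $L$ with probability at most $4/(9L)\le1/8$.

The expected number of test slots before the $n_0$th occurrence of a given pair context is at most $n_0\eta H/(1-\eta)\le2n_0\eta H$. Summing over the $H$ pair contexts shows that $\mathbb E[N_T]\le1$ for a no-instance under $\pi_0$.

Finally, $M$, $T/L$, $1/J$ and $1/\Delta$ are bounded by powers of $m$ that do not depend on $\lambda$. Since $\alpha<1$, a large enough $\lambda$ gives $L\ge4/J$ and $M^CT^\alpha\le L\Delta/32$.

**Small gates.** Take $d=r=1$, so that $K=1$ and $M\le2m^2$. Let $g=m^{-\kappa}$ for a constant positive integer $\kappa$. Schedule every pair context $n_0$ times, followed by $L$ test slots. For a no-instance under $\pi_0$, this gives $N_T=0$.

Choose an integer $\lambda_0\ge12$ with $(1-\alpha)\lambda_0>2C+6$, and set

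$$\lambda=\Big\lceil\frac{2\kappa}{1-\alpha}\Big\rceil+\lambda_0.$$

Since $\alpha>1/3$, we have $\lambda\ge3\kappa+12$. Also $Hn_0=O(m^{3\kappa+11})$ and $4/J=2m^{3\kappa+3}$. Thus $L\ge4/J$ and $L\le T\le2L$ for large $m$.

Because $\Delta=m^{-2\kappa-6}/8$ and $L^{1-\alpha}\ge m^{2\kappa+(1-\alpha)\lambda_0}$, we again have $M^CT^\alpha\le L\Delta/32$ for large $m$.

Here $R_0=m^{\kappa-3}/64$, and $(\kappa-3)/\lambda\to(1-\alpha)/2$ as $\kappa\to\infty$. Choose $\kappa>3$ so large that $R_0/2\ge T^{(1-\alpha)/2-\varepsilon}$ and $M\le T^\varepsilon$ for all large $m$.

### D.5 Proof of Theorem 3

Fix an efficient reliable controller and the corresponding construction from Section D.4. The construction, including $\pi_0$, is computable in polynomial time from the graph and $B$. The orders $\pi_\ell$ are used only in the analysis.

For every large yes-instance, reliability and Lemma 4 give expected regret at least $R_0$ under $\pi_0$. Every large no-instance yields a settled instance under $\pi_0$.

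Suppose that all but finitely many no-instances give expected regret below $R_0/2$. Simulate the controller under $\pi_0$ in $O(T^2)$ independent runs, and compute $R_T$ in each run with the dynamic program. Rational probabilities can be sampled with exponentially small error. Since $0\le R_T\le T$ and $R_0\ge1$, Chebyshev's inequality shows that the average is within $R_0/4$ of its expectation with probability at least $3/4$.

Comparing the average with $3R_0/4$ then decides minimum latency vertex cover in randomized polynomial time, contradicting $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Hence there are arbitrarily large no-instances on which the expected regret is at least $R_0/2$. The constant-gate construction proves part (a), and the small-gate construction proves part (b). □
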